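\documentclass[onecolumn]{IEEEtran}
\usepackage{bm,amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{The Sharp Threshold for Observability of Modally Sparse States under Random Packet Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an observable linear system with an invertible state matrix, whose initial state excites at most $K$ modes. Each noiseless output reaches the receiver independently with a fixed probability $p\in(0,1)$. We determine how long the receiver must wait, in the worst case over systems, until all such states can be told apart. As $K\to\infty$, the threshold is $(4+o(1))K\ln K/\ln\frac{1}{1-p}$ time steps. Above it, with high probability, the same arrival times identify every such state of every such system, whatever its dimension, eigenvalue spacing or Jordan structure. Below it, one explicit real system of dimension at most $2K^2$ fails with high probability. From $O(K\ln\ln K)$ steps past the threshold onward, the probability that some system fails is asymptotic to the probability that the arrivals miss a residue class modulo some $q\le2K$. The main tool is a count of the supports of sparse linear recurrence sequences. The results concern uniqueness; we do not give an efficient or noise-robust decoder.
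\end{abstract}

\section{Introduction}

The initial state of an observable system of dimension $n$ is determined by $n$ successive outputs. If the state is known to excite at most $K$ modes, then $2K$ successive outputs suffice, however large $n$ is and however close the eigenvalues are. This fact goes back to Prony's method.

In a networked system, packets are lost and the outputs arrive at random times \cite{Sinopoli}. If each packet arrives with probability $p$, a run of $2K$ successive arrivals takes a time of order $p^{-2K}$. Dai and Y\"uksel \cite{DY} asked how many observations identify a sparse initial state when only some outputs are available. They obtained a bound of order $K\log(n/K)$ for rotationally invariant random systems. For a deterministic system observed at random times, they gave a sufficient condition on the coherence of the observation matrix, but no bound on the number of observations.

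In this paper we answer the question for deterministic systems with invertible dynamics and states that are sparse in the modes of the system. For fixed $p\in(0,1)$ and independent losses, the worst-case waiting time is
\[
(4+o(1))\,\frac{K\ln K}{\ln\frac1{1-p}} .
\]
Thus the uniqueness statement behind Prony's method survives random losses at a logarithmic cost in $K$, and the dimension still plays no role. We also identify the obstruction. If the arrivals miss a residue class modulo some $q\le2K$, the $q$th roots of unity alias. Slightly above the threshold, and at all later times, this accounts for almost all of the failure probability.

Section \ref{sec:form} gives the model and discusses earlier work. Section \ref{sec:prelim} collects the classical facts that we use. The deterministic results, including the counting theorem, are in Section \ref{sec:det}, and the results for random arrivals are in Section \ref{sec:sto}. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:concl} lists open questions.

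\section{Problem Formulation}\label{sec:form}

As in \cite{DY}, the system is
\[
\bm{x}_{t+1}=\bm{A}\bm{x}_t,\qquad \bm{y}_t=\eta_t\bm{C}\bm{x}_t,\qquad t=0,1,2,\dots,
\]
where $\bm A$ is $n\times n$, $\bm C$ is $d_y\times n$, and $\eta_t\in\{0,1\}$ records whether the output at time $t$ arrives. The matrices and states may be real or complex. The receiver knows the set of arrival times
\[
T_N=\{0\le t<N:\ \eta_t=1\}.
\]
We call the system \emph{admissible} if $(\bm A,\bm C)$ is observable and $\bm A$ is invertible. Invertibility cannot be dropped, since a state in the kernel of $\bm A$ is lost together with the first packet.

\begin{defn}
A state $\bm x$ is \emph{$K$-sparse} if $\dim\operatorname{span}\{\bm x,\bm{Ax},\bm A^2\bm x,\dots\}\le K$. The system is \emph{$K$-observable from} a set of times $T$ if, for any two distinct $K$-sparse states $\bm x,\bm x'$, there is $t\in T$ with $\bm{CA}^t\bm x\ne\bm{CA}^t\bm x'$.
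\end{defn}

If $\bm A$ is diagonal with distinct entries, then $K$-sparse means exactly $\|\bm x\|_0\le K$. If $\bm A$ is in real or complex Jordan form with blocks of size at most $b$, then a state with $K$ nonzero entries is $bK$-sparse. We do not treat sparsity in a basis unrelated to $\bm A$.

The closest result is \cite[Proposition 6]{DY}, which requires the coherence of the observation matrix to be of order $1/K$. It is void for large $K$ when two eigenvalues are sufficiently close. The results of \cite[Section V]{DY} and \cite{SWV} draw the sensor at random. For a fixed system without sparsity, Park and Sahai \cite{PS} showed that eigenvalues whose ratios are roots of unity govern the critical loss rate of the Kalman filter. Observability under constrained loss patterns is studied in \cite{JKH}.

The same problem arises in sampling sums of exponentials. Near-linear bounds for random samples are known for frequencies on the Fourier grid \cite{CRT}, for separated frequencies \cite{TBSR}, and under incoherence \cite{CC}. The bounds in \cite{CQXY,WCXY} need no separation, but use Gaussian combinations of all the samples. The works \cite{CKPS,CCSW} approximate undamped signals without separation from polynomially many samples in continuous time. These papers give efficient algorithms, which we do not. We instead allow every nonzero spectrum and find the sharp threshold. For diagonal $\bm A$ and a single output, our problem concerns the spark of a generalized Vandermonde matrix, whose determination for a given set of exponents is open in general \cite{Pes}.

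\section{Preliminaries and Linear Recurrences}\label{sec:prelim}

Let $\mathcal R_k$ be the set of sequences $u:\mathbb Z\to\mathbb C$ whose shifts span a space of dimension at most $k$. Any linear combination of shifts of $u\in\mathcal R_k$ lies in $\mathcal R_k$, and a difference of two members of $\mathcal R_K$ lies in $\mathcal R_{2K}$. The shift is invertible on the span of the shifts of $u$. By the Cayley--Hamilton theorem, $u\in\mathcal R_k$ therefore satisfies a recurrence of order at most $k$ that can be run in both directions. Hence
\begin{equation}\label{eq:run}
\text{a sequence in $\mathcal R_k$ with $k$ consecutive zeros is identically zero.}
\end{equation}
If $\bm A$ is invertible, $\bm x$ is $K$-sparse and $\bm c$ is a row vector, then $(\bm{cA}^t\bm x)_{t\in\mathbb Z}$ belongs to $\mathcal R_K$.

We use the classical description of the kernel of a Hankel matrix \cite{HR}. It is equivalent to Sylvester's theorem on binary forms \cite[Section 1.3]{IK}.

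\begin{thm}\label{thm:hankel}
Let $(v_{i+j})_{0\le i<a,\,0\le j<b}$ be a Hankel matrix of rank $r<\min\{a,b\}$ over a field of characteristic zero. There is a nonzero vector $(R_0,\dots,R_r)$ such that the $b-r$ shifted vectors $(0,\dots,0,R_0,\dots,R_r,0,\dots,0)^T$ form a basis of its kernel.
\end{thm}

All varieties below are closed, projective and complex. Degrees in $\mathbb P^s\times\mathbb P^r$ are taken in the Segre embedding. The Hilbert function of an irreducible variety $Y$ of dimension $d$ satisfies $h_Y(m)\sim(\deg Y)\,m^d/d!$. We need two forms of B\'ezout's theorem \cite[Sections 8.4, 12.3 and 12.4]{Fulton}.

\begin{thm}\label{thm:bezout}
(a) Let $Y$ be irreducible of dimension $d\ge1$. A hypersurface of degree $D$ that does not contain $Y$ meets it in irreducible varieties of dimension $d-1$ and total degree at most $D\deg Y$.

(b) For $c$ forms of degree $D$ on $\mathbb P^c$, the intersection multiplicities of the isolated common zeros sum to at most $D^c$. An isolated common zero at which every form vanishes to order at least $\mu$ has multiplicity at least $\mu^c$.
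\end{thm}

\section{The Deterministic Model}\label{sec:det}

Two states are confused exactly when every time at which their outputs differ is lost. This section describes the possible sets of such times. We begin with the system that turns out to be extremal. It is built from Dirac combs, the standard obstruction in Fourier sampling \cite{CRT}, with all periods up to $2K$ present at once.

\begin{prop}\label{prop:comb}
For every $K$ there is a real admissible system $\Sigma_K$ with one output, an orthogonal state matrix and dimension at most $2K^2$, having the following property. If $T$ misses a residue class modulo some $q\le2K$, then a nonzero $q$-sparse state has zero output on $T$, and $\Sigma_K$ is not $K$-observable from $T$.
\end{prop}
\begin{IEEEproof}
See Section \ref{pf:comb}.
\end{IEEEproof}

By \eqref{eq:run}, the support of a nonzero sequence in $\mathcal R_k$ has density at least $1/k$. Only residue classes come close to this density.

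\begin{prop}\label{prop:gap}
Let $u\in\mathcal R_k$ be nonzero. Either its support is a residue class modulo some $q\le k$, or any $\lfloor5k/2\rfloor$ consecutive integers contain at least three points of its support.
\end{prop}
\begin{IEEEproof}
See Section \ref{pf:gap}.
\end{IEEEproof}

We have no classification of the denser supports, so we count them. For $f\in\mathbb C^N$, write $S_f(u)=\{0\le t<N:\ u_t\ne f_t\}$.

\begin{thm}\label{thm:count}
Let $k,\ell,J,s$ be positive integers, let $M=2k+3\ell$ and $N=JM$, and fix $f\in\mathbb C^N$. As $u$ ranges over $\mathcal R_k$, the number of distinct sets $S_f(u)$ with fewer than $(s+1)J$ elements is at most
\[
J\left(\frac{150N^2}{\ell}\right)^{s}.
\]
\end{thm}
\begin{IEEEproof}
See Section \ref{pf:count}.
\end{IEEEproof}

For $\ell=k^{1-o(1)}$ and $J=k^{o(1)}$, the bound is $k^{(1+o(1))s}$. The coefficient of $s$ in this exponent determines the constant in the threshold. It cannot be lowered: if also $\ell=o(k)$ and $J\to\infty$, the residue classes with moduli near $k$ give $k^{2-o(1)}$ sets for $f=0$ and $s=2$.

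\begin{rem}
The proof starts from a window of length $M$ that contains at most $s$ disagreements. This step follows the sparse-basis argument of Golovnev, Regev and Weinstein \cite{GRW} for the minrank of random graphs. Alon et al.\ \cite{ABGMM} extended that argument to infinite fields using the zero-pattern bound of \cite{RBG}. In our setting, that bound would be applied to determinants of degree about $k$. It would cost a further factor $k^{\Theta(s)}$ and lose the constant. We avoid the loss by taking the window slightly longer than $2k$. Its Hankel matrix then has a large kernel, which makes the determinants vanish to high order and forces the recurrence coefficients to depend on the data with low degree.
\end{rem}

\section{The Stochastic Model}\label{sec:sto}

Now let the $\eta_t$ be independent with $\Pr(\eta_t=1)=p\in(0,1)$, and put $\beta=\ln\frac1{1-p}$. In contrast with \cite[Section V]{DY} and \cite{SWV}, only the arrival times are random. In Theorems \ref{thm:main}(a) and \ref{thm:alias}, the system may even be chosen after the arrivals are seen.

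\subsection{Recurrences Vanishing at Random Times}

Let $\mathcal E_{k,N}$ be the event that some nonzero $u\in\mathcal R_k$ vanishes on $T_N$. Let $\mathcal G_{k,N}$ be the event that $T_N$ misses a residue class modulo some $q\le k$.

\begin{lem}\label{lem:prob}
Let $k\ge1$ and $\rho=N/k\ge5$, and put $\Lambda=k^2(1-p)^\rho$. Then
\begin{align}
\Pr(\mathcal E_{k,N})&\le45000\,k^2\rho^7(1-p)^{\rho/5},\label{eq:crude}\\
\Pr(\mathcal E_{k,N})&\le45000\,(1-p)^{-5}\rho^7\Lambda\qquad\text{if }\rho\le k,\label{eq:fine}\\
\frac1{\Pr(\mathcal G_{k,N})}&\le1+\frac{\min\{1,3\rho/k\}}{1-p}+\frac{8\rho}{(1-p)^2\Lambda}.\label{eq:lower}
\end{align}
\end{lem}
\begin{IEEEproof}
See Section \ref{pf:prob}.
\end{IEEEproof}

\subsection{Results for Sparse Observability}

Let $\mathcal F_{K,N}$ be the event that some admissible system, of any dimension and with any number of outputs, is not $K$-observable from $T_N$. The following is our main result.

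\begin{thm}\label{thm:main}
Fix $p\in(0,1)$ and let $K\to\infty$.

(a) If $\beta N\ge4K\ln K+16K\ln\ln K$, then $\Pr(\mathcal F_{K,N})\to0$. That is, with probability tending to one, all admissible systems are simultaneously $K$-observable from $T_N$.

(b) If $\beta N\le4K\ln K-4K\ln\ln K$, then with probability tending to one, $\Sigma_K$ is not $K$-observable from $T_N$.
\end{thm}

Slightly later, the failure probability is determined asymptotically.

\begin{thm}\label{thm:alias}
Fix $p\in(0,1)$ and let $K\to\infty$. Uniformly over all $N$ with $\beta N\ge4K\ln K+46K\ln\ln K$,
\[
\Pr(\mathcal F_{K,N})=(1+o(1))\Pr(\mathcal G_{2K,N}).
\]
In this range, given that some admissible system fails, with conditional probability $1-o(1)$ the arrivals miss a residue class modulo some $q\le2K$, and $\Sigma_K$ fails as well.
\end{thm}

These theorems are proved in Sections \ref{pf:main} and \ref{pf:alias}. The next statement holds for all $K$ and $p$. Note that $pN$ is the expected number of received observations.

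\begin{cor}\label{cor:all}
There is an absolute constant $c_0$ such that, for all $K\ge1$ and $p,\delta\in(0,1)$, the condition $pN\ge c_0K\ln\frac{2K}{p\delta}$ implies $\Pr(\mathcal F_{K,N})\le\delta$.
\end{cor}
\begin{IEEEproof}
See Section \ref{pf:main}.
\end{IEEEproof}

If the initial state is fixed in advance, the worst-case threshold is halved.

\begin{prop}\label{prop:single}
Fix $p\in(0,1)$ and let $K\to\infty$. For each $K$, fix an admissible system and a $K$-sparse state $\bm x_0$ before the arrivals are drawn. If $\beta N\ge2K\ln K+10K\ln\ln K$, then with probability tending to one, no other $K$-sparse state has the same outputs on $T_N$. If $\beta N\le2K\ln K-2K\ln\ln K$, this uniqueness fails with probability tending to one for $\Sigma_K$ and $\bm x_0=\bm0$.
\end{prop}
\begin{IEEEproof}
See Section \ref{pf:single}.
\end{IEEEproof}

\begin{rem}
Outside $\mathcal E_{2K,N}$, the received values determine any sequence in $\mathcal R_K$. The lost outputs are then determined even if $\bm A$ and $\bm C$ are unknown. Also, the proofs of \eqref{eq:crude} and \eqref{eq:fine} use only that a fixed set $S$ is entirely lost with probability at most $(1-p)^{|S|}$. Hence Theorem \ref{thm:main}(a) and Corollary \ref{cor:all} hold for dependent losses whenever $\Pr(\eta_t=1\mid\eta_0,\dots,\eta_{t-1})\ge p$ for all $t$.
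\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:comb}}\label{pf:comb}

Let $\Omega$ be the set of roots of unity of order at most $2K$. Then $|\Omega|\le1+\sum_{q=2}^{2K}(q-1)\le2K^2$. On the real $|\Omega|$-dimensional space $\{\bm x\in\mathbb C^\Omega:\ x_{\bar\zeta}=\overline{x_\zeta}\}$, define
\[
(\bm{Ax})_\zeta=\zeta x_\zeta,\qquad \bm{Cx}=\sum_{\zeta\in\Omega}x_\zeta .
\]
The map $\bm A$ is orthogonal. The pair is observable because the Vandermonde matrix of $\Omega$ is nonsingular. A state supported on $j$ roots is $j$-sparse.

Suppose that $T$ misses the class of $t_0$ modulo $q$. Put $x_\zeta=\zeta^{-t_0}$ if $\zeta^q=1$, and $x_\zeta=0$ otherwise. Then $\bm{CA}^t\bm x$ equals $q$ for $t\equiv t_0\pmod q$ and is zero otherwise. So it vanishes on $T$.

Split the $q$th roots of unity into two sets of size at most $K$, each closed under conjugation. For even $q$, split according to the sign of $\zeta^{q/2}$. For odd $q$, one of the numbers $(q\pm1)/2$ is even; form a set of that size from conjugate pairs, and take its complement. This writes $\bm x$ as a difference of two distinct $K$-sparse states, which have equal outputs on $T$. \hfill$\diamond$

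\subsection{Proof of Proposition \ref{prop:gap}}\label{pf:gap}

By \eqref{eq:run}, the support is unbounded in both directions, and successive points of it differ by at most $k$. Suppose that four successive points $t_0<t_1<t_2<t_3$ have all three gaps larger than $k/2$. Put $q=t_2-t_1$ and
\[
v_t=u_{t+q}-\frac{u_{t_2}}{u_{t_1}}\,u_t .
\]
Then $v\in\mathcal R_k$, and $v_t=0$ for $|t-t_1|\le\lfloor k/2\rfloor$. These are at least $k$ consecutive zeros, so $v=0$. The support of $u$ is therefore $q$-periodic. It has one point in $[t_1,t_2)$, so it is a residue class.

Otherwise, any three successive gaps sum to at most $\lfloor5k/2\rfloor$. This gives the second alternative. \hfill$\diamond$

\subsection{Proof of Theorem \ref{thm:count}}\label{pf:count}

We need three lemmas. The first covers a low-rank locus by varieties of small degree, on which the rank may be slightly larger. The device of finding a component shared by two successive loci comes from zero estimates and the product theorem \cite{Phil,Faltings}.

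\begin{lem}\label{lem:cover}
Let $\bm H(z)$ be a matrix of linear forms on $\mathbb P^s$, let $V_r=\{z:\operatorname{rank}\bm H(z)\le r\}$, and let $k,\ell\ge1$. Then $V_k$ is covered by finitely many irreducible varieties $Z\subset V_{k+\ell}$ such that, for each $d$, those of dimension $d$ have total degree at most
\[
(s+1)\left(\frac{(s+1)(k+\ell+1)}{\ell}\right)^{s-d}.
\]
\end{lem}
\begin{IEEEproof}
Put $\mu=\lfloor\ell/(s+1)\rfloor+1$ and $r_j=k+j(\mu-1)$ for $0\le j\le s+1$. Then $r_{s+1}\le k+\ell$. Given $z\in V_k$, choose irreducible components $Z_j$ of $V_{r_j}$ with $z\in Z_0\subset Z_1\subset\dots\subset Z_{s+1}$. Their dimensions lie in $\{0,\dots,s\}$, so $Z_j=Z_{j+1}$ for some $j$. Thus $V_k$ is covered by the components of $V_{r_{j+1}}$ that lie in $V_{r_j}$, for $0\le j\le s$.

Fix $j$ and consider those components of codimension $c=s-d$. Let $\Delta$ be their total degree, and put $D=r_j+\mu=r_{j+1}+1$. We claim that $\Delta\le(D/\mu)^c$. This is clear for $c=0$, so let $c\ge1$.

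The set $V_{r_{j+1}}$ is defined by the $D\times D$ minors of $\bm H$. At a point of $V_{r_j}$, every $D\times D$ submatrix has corank at least $\mu$. After constant row operations, $\mu$ of its rows vanish at that point. So its determinant vanishes there to order at least $\mu$.

A general linear subspace $\mathbb P^c$ meets our components in $\Delta$ distinct points, each isolated in $V_{r_{j+1}}\cap\mathbb P^c$. These points remain isolated zeros of $c$ general linear combinations of the minors, because each successive combination lowers the local dimension at each point by one. Theorem \ref{thm:bezout}(b) gives $\Delta\mu^c\le D^c$, as claimed.

Finally, $D\le k+\ell+1$, $\mu>\ell/(s+1)$, and there are $s+1$ values of $j$.
\end{IEEEproof}

The second lemma attaches a recurrence to every point of such a variety, at a small cost in degree.

\begin{lem}\label{lem:graph}
Let $\bm H(z)=(v_{i+j}(z))$ be an $a\times b$ Hankel matrix of linear forms on $\mathbb P^s$. Let $Z\subset\mathbb P^s$ be irreducible of dimension $d$, and suppose that the largest rank of $\bm H$ on $Z$ is $r<\min\{a,b\}$. Then there is an irreducible variety $\Gamma\subset\mathbb P^s\times\mathbb P^r$ of dimension $d$, projecting onto $Z$, such that
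\begin{equation}\label{eq:rec}
\sum_{j=0}^rR_jv_{i+j}(z)=0\qquad\text{for all }(z,R)\in\Gamma\text{ and }0\le i<a,
\end{equation}
and $\deg\Gamma\le\big(b/(b-r)\big)^d\deg Z$.
\end{lem}
\begin{IEEEproof}
For $r=0$ take $\Gamma=Z\times\mathbb P^0$. Otherwise let $\mathbb K$ be the function field of $Z$, and let $z\in\mathbb K^{s+1}$ represent its generic point. Theorem \ref{thm:hankel}, applied to $\bm H(z)$ over $\mathbb K$, gives $R\in\mathbb K^{r+1}$. Let $\Gamma$ be the closure of the graph of the rational map defined by $R$. It is irreducible of dimension $d$ and satisfies \eqref{eq:rec}. Its projection is closed and dense in $Z$, so it equals $Z$.

Put $g=b-r$. Let $\bm G=(R_{j-i})_{0\le i<g,\,0\le j<b}$, where $R_j=0$ outside $0\le j\le r$. We recall the classical fact that the maximal minors of $\bm G$ span all forms of degree $g$ in $R$. The minor on the columns $j_0<\dots<j_{g-1}$ is
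\[
\sum_\pi\operatorname{sgn}(\pi)\prod_iR_{j_{\pi(i)}-i}.
\]
Every monomial of degree $g$ is the diagonal term of exactly one such minor. Give a monomial the weight equal to the sum of the squares of its indices. By the rearrangement inequality, every other term of a minor has larger weight than its diagonal term. Downward induction on the weight proves the fact.

Choose $r$ rows of $\bm H(z)$ that are independent over $\mathbb K$. Their span is the annihilator of the row space of $\bm G$. So their maximal minors equal the complementary maximal minors of $\bm G$, up to signs and one common nonzero factor $\kappa\in\mathbb K$. Consequently, $\kappa$ times any monomial of degree $g$ in $R$ is a form of degree $r$ in $z$ with complex coefficients.

Multiplication by $\kappa^m$ thus embeds the complex span in $\mathbb K$ of the monomials of bidegree $(gm,gm)$ in $(z,R)$ into that of the monomials of degree $(g+r)m=bm$ in $z$. That is,
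\[
h_\Gamma(gm)\le h_Z(bm).
\]
Letting $m\to\infty$ gives $g^d\deg\Gamma\le b^d\deg Z$.
\end{IEEEproof}

The third lemma is a variant of the B\'ezout count of zero patterns in \cite{Heintz}. A \emph{test tree of degree $D\ge1$} is a finite binary tree whose internal nodes carry bihomogeneous forms on $\mathbb P^s\times\mathbb P^r$, of degree at most $D$ in each group of variables. A point moves from the root to a leaf, taking the zero branch or the nonzero branch according to the value of each form that it meets.

\begin{lem}\label{lem:tree}
Let $Y\subset\mathbb P^s\times\mathbb P^r$ be irreducible of dimension $d$. In a test tree of degree $D$, the number of leaves that points of $Y$ reach with at most $j$ nonzero branches is at most $\binom{j+d}{d}D^d\deg Y$.
\end{lem}
\begin{IEEEproof}
We use induction on the height of the tree. The claim is clear if the height is zero or $d=0$. If the form at the root vanishes on $Y$, pass to the zero subtree.

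Otherwise, multiply that form by a monomial that is not identically zero on $Y$, so as to reach bidegree $(D,D)$. By Theorem \ref{thm:bezout}(a), the points of $Y$ taking the zero branch lie in irreducible varieties of dimension $d-1$ and total degree at most $D\deg Y$. They contribute at most $\binom{j+d-1}{d-1}D^d\deg Y$ leaves. The nonzero branch contributes at most $\binom{j+d-1}{d}D^d\deg Y$ leaves, and none if $j=0$. Pascal's identity completes the induction.
\end{IEEEproof}

We now prove the theorem. We may assume $s\le M$, since for $s=M$ all sets $S_f(u)$ are already counted. Put $w=(s+1)J-1$ and $\theta=M/\ell$.

\emph{Step 1: a sparse window.} Divide $\{0,\dots,N-1\}$ into $J$ windows of length $M$. If $|S_f(u)|\le w$, then some window $W$ contains at most $s$ points of $S_f(u)$. Choose $I\subset W$ of size $s$ containing them. There are $J\binom Ms$ pairs $(W,I)$. We fix one and count the sets that belong to it. Translate time so that $W=\{0,\dots,M-1\}$.

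Give $\mathbb P^s$ the coordinates $z_*$ and $(z_t)_{t\in I}$, and define
\[
v_t(z)=f_tz_*+z_t\quad(t\in I),\qquad v_t(z)=f_tz_*\quad(t\in W\setminus I).
\]
Let $\bm H(z)=(v_{i+j}(z))$ have $a=k+\ell+1$ rows and $b=k+2\ell$ columns, so that $a+b-1=M$. Each sequence $u$ under consideration gives the point with $z_*=1$ and $z_t=u_t-f_t$. At this point $v_t(z)=u_t$ on $W$, so $\operatorname{rank}\bm H(z)\le k$.

\emph{Step 2: attaching a recurrence.} Apply Lemma \ref{lem:cover} to $\bm H$, and then Lemma \ref{lem:graph} to each variety $Z$ obtained. This is allowed because $r\le k+\ell<\min\{a,b\}$. Moreover, $b/(b-r)\le b/\ell\le\theta$. The resulting varieties $\Gamma$ of dimension $d$ have total degree at most
\begin{equation}\label{eq:deg}
(s+1)\big((s+1)\theta\big)^{s-d}\theta^d .
\end{equation}
The point $z$ of each sequence $u$ lifts to a point $(z,R)$ of some $\Gamma$. By \eqref{eq:rec}, the sequence $i\mapsto\sum_jR_ju_{i+j}$ has $a\ge k$ consecutive zeros. It lies in $\mathcal R_k$, so by \eqref{eq:run},
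\begin{equation}\label{eq:global}
\sum_{j=0}^rR_ju_{i+j}=0\qquad\text{for all }i\in\mathbb Z.
\end{equation}
This holds even if the rank of $\bm H$ at $z$ is smaller than $r$.

\emph{Step 3: reading off $S_f(u)$.} We construct a test tree whose leaf at $(z,R)$ determines $S_f(u)$. First test $R_0,R_1,\dots$ until a nonzero coefficient $R_\alpha$ is found. Then test $R_r,R_{r-1},\dots$ until a nonzero coefficient $R_\omega$ is found. Next test each $z_t$, $t\in I$. This determines $S_f(u)\cap W$.

Visit the remaining times, first those to the right of $W$ in increasing order, and then those to the left in decreasing order. We keep a formula in $(z,R)$ for each entry already treated, starting with $v_t(z)$ on $W$. At a new time $t$, solve \eqref{eq:global} for $u_t$ in terms of treated entries. This requires division by $R_\omega$ on the right and by $R_\alpha$ on the left. Test the numerator of the resulting expression for $u_t-f_tz_*$. On the nonzero branch, keep the new formula for $u_t$. On the zero branch, \emph{replace it by $f_tz_*$}.

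Because of this replacement, degrees grow only at disagreements. By induction, after $i$ disagreements outside $W$, the stored formulas have a common denominator that is a monomial of degree $i$ in $R_\alpha,R_\omega$, and numerators of bidegree $(1,i)$. The next test has bidegree $(1,i+1)$. We terminate a branch as soon as $i>w$. The tree then has degree $w+1$. A sequence with $|S_f(u)|\le w$ completes all its tests, takes $|S_f(u)|+2\le w+2$ nonzero branches, and reaches a leaf that determines $S_f(u)$.

\emph{Step 4: the count.} Combine Lemma \ref{lem:tree} with \eqref{eq:deg}, and use $s+1\le w+1$. The number of sets belonging to $(W,I)$ is at most
\[
(s+1)\theta^s\sum_{d=0}^s(s+1)^{s-d}(w+1)^d\binom{w+2+d}{d}
\le(s+1)\big(\theta(w+1)\big)^s\binom{w+s+3}{s}.
\]
We have $s+1\le2^s$, $w+1\le2sJ$ and $w+s+3\le5sJ$. Summing over $(W,I)$ gives at most
\[
J\left(\frac{eM}{s}\right)^s2^s(2\theta sJ)^s(5eJ)^s=J\left(\frac{20e^2N^2}{\ell}\right)^s
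\]
sets. Since $20e^2<150$, the theorem follows. \hfill$\diamond$

\subsection{Proof of Lemma \ref{lem:prob}}\label{pf:prob}

For the upper bounds, put
\begin{equation}\label{eq:par}
\ell=\lceil k/\rho\rceil,\quad M=2k+3\ell,\quad J=\lfloor N/M\rfloor,\quad B=150k\rho^3,\quad\xi=B(1-p)^J.
\end{equation}
Then $M\le5k\le N$, so $\rho/10\le J\le\rho/2$. Also $150(JM)^2/\ell\le B$. If $\rho\le k$, then $\ell\le2k/\rho$, and hence
\begin{equation}\label{eq:xi}
J\ge\frac{\rho}{2(1+3/\rho)}-1\ge\frac{\rho-5}{2},\qquad
\xi\le150(1-p)^{-5/2}\rho^3\Lambda^{1/2}.
\end{equation}

On $\mathcal E_{k,N}$, the support $S$ in $[0,JM)$ of some nonzero $u\in\mathcal R_k$ is entirely lost. By \eqref{eq:run}, every window of length $M$ contains at least two points of $S$. So $sJ\le|S|<(s+1)J$ for some $s\ge2$. By Theorem \ref{thm:count} with $f=0$, there are at most $JB^s$ such sets. Each is lost with probability at most $(1-p)^{sJ}$. Therefore
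\begin{equation}\label{eq:union}
\Pr(\mathcal E_{k,N})\le J\sum_{s\ge2}\xi^s .
\end{equation}
It follows that $\Pr(\mathcal E_{k,N})\le4J\xi^2$: sum the series if $\xi\le1/2$, and otherwise the bound exceeds one. Thus
\[
\Pr(\mathcal E_{k,N})\le45000\,k^2\rho^7(1-p)^{2J}.
\]
The two lower bounds on $J$ give \eqref{eq:crude} and \eqref{eq:fine}.

For \eqref{eq:lower}, put $h=\lceil k/(4\rho)\rceil$ and $L=\lceil\rho+1/2\rceil$. Consider the progressions
\[
\{t_0+jq:\ 0\le j<L\},\qquad k-h<q\le k,\quad0\le t_0<q .
\]
Each modulus satisfies $q>k(1-1/(4\rho))\ge0.95k$, so $N/q\le\rho+1/2$. Each progression therefore contains all points of its residue class in $[0,N)$. The number $\nu$ of progressions satisfies $\nu\ge hk/2\ge k^2/(8\rho)$. Let $X$ count those on which $\eta$ vanishes identically. Then $X>0$ implies $\mathcal G_{k,N}$, and
\[
\mathbb EX=\nu(1-p)^L\ge\frac{(1-p)^2\Lambda}{8\rho}.
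\]

Distinct progressions with the same modulus are disjoint. For $q\ne q'$ we have $\gcd(q,q')\le|q-q'|<k/(4\rho)$, so $\operatorname{lcm}(q,q')>3\rho k>Lk$. Hence two distinct progressions share at most one point, and each meets at most $L(h-1)$ others. This gives
\[
\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\frac1{\mathbb EX}+1+\frac{L(h-1)}{\nu(1-p)}.
\]
The last term vanishes if $h=1$. If $h>1$, then $\rho<k/4$ and $L(h-1)/\nu\le2L/k\le3\rho/k<1$. The inequality $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$ now yields \eqref{eq:lower}. \hfill$\diamond$

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:all}}\label{pf:main}

Put $k=2K$. Suppose that two distinct $K$-sparse states $\bm x,\bm x'$ of an admissible system have equal outputs on $T_N$. By observability, the sequence $\bm{cA}^t(\bm x-\bm x')$ is nonzero for some row $\bm c$ of $\bm C$. It belongs to $\mathcal R_k$ and vanishes on $T_N$. Together with Proposition \ref{prop:comb}, this shows that
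\begin{equation}\label{eq:incl}
\mathcal G_{k,N}\subset\{\Sigma_K\text{ is not $K$-observable from }T_N\}\subset\mathcal F_{K,N}\subset\mathcal E_{k,N}.
\end{equation}

All these events decrease with $N$. So we may take the smallest permitted $N$ in (a) and the largest in (b). In both cases $\rho=\Theta(\ln K)$. In (a), $\beta\rho\ge2\ln K+8\ln\ln K$, so $\Lambda\le4(\ln K)^{-8}$ and the bound \eqref{eq:fine} tends to zero. In (b), $\Lambda\ge4(\ln K)^2$, so the right side of \eqref{eq:lower} tends to one. This proves the theorem.

For the corollary, put $x=p\rho=pN/(2K)$. The function $x^7e^{-x/10}$ is bounded for $x\ge0$. So for $\rho\ge5$, \eqref{eq:crude} and \eqref{eq:incl} give $\Pr(\mathcal F_{K,N})\le c_1K^2p^{-7}e^{-x/10}$, with $c_1$ absolute. If $c_0$ is large enough, the hypothesis ensures both that $\rho\ge5$ and that this bound is at most $\delta$. \hfill$\diamond$

\subsection{Proof of Theorem \ref{thm:alias}}\label{pf:alias}

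Put $k=2K$ and keep the parameters \eqref{eq:par}. Implied constants may depend on $p$. By \eqref{eq:incl}, it suffices to show that
\[
Q=\frac{\Pr(\mathcal E_{k,N}\setminus\mathcal G_{k,N})}{\Pr(\mathcal G_{k,N})}
\]
tends to zero uniformly. The hypothesis reads $\beta\rho\ge2\ln K+23\ln\ln K$. Since $\rho^{22}e^{-\beta\rho}$ decreases for $\rho>22/\beta$, we have $\rho^{22}\Lambda=O(1/\ln K)$ uniformly in this range. In particular, \eqref{eq:lower} gives $1/\Pr(\mathcal G_{k,N})=O(\rho/\Lambda)$.

On $\mathcal E_{k,N}\setminus\mathcal G_{k,N}$, a nonzero sequence in $\mathcal R_k$ that vanishes on $T_N$ must satisfy the second alternative of Proposition \ref{prop:gap}. Since $JM>N-5k$, its support in $[0,JM)$ has at least $3\lfloor2JM/(5k)\rfloor\ge6\rho/5-9$ points. This improves the term $s=2$ of \eqref{eq:union}:
\begin{equation}\label{eq:rest}
\Pr(\mathcal E_{k,N}\setminus\mathcal G_{k,N})\le JB^2(1-p)^{6\rho/5-9}+J\sum_{s\ge3}\xi^s .
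\end{equation}

If $\rho\le k$, then \eqref{eq:xi} gives $\xi=O(\rho^3\Lambda^{1/2})=o(1)$, and therefore
\[
Q=O\big(\rho^8(1-p)^{\rho/5}+\rho^{11}\Lambda^{1/2}\big)=o(1).
\]
If $\rho>k\ge6$, then $\ell=1$, $B\le150\rho^4$ and $J\ge2\rho/5-1$. Again $\xi=o(1)$, and the right side of \eqref{eq:rest} is $O(\rho^{13}(1-p)^{6\rho/5})$. Hence $Q=O(\rho^{14}(1-p)^{\rho/5})=o(1)$. Both estimates are uniform. \hfill$\diamond$

\subsection{Proof of Proposition \ref{prop:single}}\label{pf:single}

Call $T\subset\{0,\dots,N-1\}$ bad if some $K$-sparse state $\bm x_T\ne\bm x_0$ has the same outputs as $\bm x_0$ on $T$. Fix one such state for each bad set. There are finitely many bad sets. By observability, a general linear combination $\bm c$ of the rows of $\bm C$ therefore makes all the sequences $\bm{cA}^t(\bm x_T-\bm x_0)$ nonzero. This choice does not depend on the arrivals.

Use the parameters \eqref{eq:par} with $k=K$, and put $f_t=\bm{cA}^t\bm x_0$. If $T_N$ is bad, then $u_t=\bm{cA}^t\bm x_{T_N}$ belongs to $\mathcal R_K$ and agrees with $f$ on $T_N$. The difference $u-f$ is a nonzero member of $\mathcal R_{2K}$, so it has a nonzero entry in every window of length $M$. Apply Theorem \ref{thm:count} with this $f$, restricted to $[0,JM)$. The argument leading to \eqref{eq:union} gives
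\[
\Pr(T_N\text{ is bad})\le J\sum_{s\ge1}\xi^s .
\]
By monotonicity, take the smallest permitted $N$. Then $\rho=N/K=\Theta(\ln K)$ and $\Lambda\le(\ln K)^{-10}$. By \eqref{eq:xi}, the right side is $O(\rho^4\Lambda^{1/2})=o(1)$.

For the converse, take the largest permitted $N$. Then $\Lambda\ge(\ln K)^2$, so $\Pr(\mathcal G_{K,N})\to1$ by \eqref{eq:lower}. On this event, Proposition \ref{prop:comb} gives a nonzero $K$-sparse state of $\Sigma_K$ whose output vanishes on $T_N$. \hfill$\diamond$

\section{Concluding Remarks}\label{sec:concl}

We have found the worst-case threshold for identifying a modally sparse state of an invertible observable system, from noiseless outputs subject to independent losses at a fixed rate. To first order, it is the time that the arrivals need to meet every residue class modulo every $q\le2K$.

Three questions remain open. First, Theorem \ref{thm:alias} begins $O(K\ln\ln K)$ steps above the threshold. We expect, but have not proved, that with high probability $\mathcal F_{K,N}$ and $\mathcal G_{2K,N}$ cease to hold at exactly the same $N$. Second, we do not know whether the term $\ln(1/p)$ in Corollary \ref{cor:all} can be removed. It affects the order of the bound only when $p$ is smaller than every fixed power of $1/K$.

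Third, our results establish uniqueness from exact data. For diagonal $\bm A$, the state can be found by solving a linear system for each of the $\binom nK$ supports. Recovery of the state cannot be stable uniformly over all admissible systems, because eigenvalues may be arbitrarily close. It would be valuable to know whether exact recovery at the threshold is possible with polynomially many arithmetic operations.

\end{document}
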